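\documentclass[onecolumn,showpacs,amsmath,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Lyapunov spectrum and input-independent entropy of averaged
pulse-coupled networks on expander graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Teramae and Fukai proposed a lower bound for the Lyapunov exponent of
pulse-coupled oscillators with fluctuating inputs, and inferred that strong
enough inputs make the network reliable. We determine how far the bound can be
improved by computing the whole Lyapunov spectrum. We keep their hypothesis of
Poisson spike trains, take the limit of weak inputs and couplings with
incommensurate frequencies, and then let the number $N$ of oscillators grow. For
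every coupling matrix, random or not, with bounded variance per oscillator,
polynomially small entries and no bottleneck, we prove an explicit variational
formula for the spectrum. Up to $o(N)$, the sum of the positive exponents is one
eighth of the total coupling variance after matrix balancing. This sum is of
order $N$ and is the same for all input strengths in any fixed positive range.
For the random network of Teramae and Fukai, the largest exponent converges to
their expression with the sign of the input term reversed.
\end{abstract}

\pacs{05.45.Xt, 02.50.Ey, 02.10.Yn, 87.18.Sn}

\maketitle

An oscillator that is driven twice by the same fluctuating signal tends to forget
its initial phase and to respond in the same way in both trials. This reliability
is observed in cortical neurons \cite{mainen}, and for weakly driven limit cycles
it follows from a negative Lyapunov exponent \cite{tt}. Coupling can destroy it
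\cite{lsy}. Teramae and Fukai \cite{tf07} considered $N$ oscillators with phase
response $Z$, firing rate $r$, input strength $\sigma$ and pulse couplings
$g_{ij}$. They estimated the growth rate of a small difference between trials as
\begin{equation}
 \lambda_{\rm TF}=\langle Z'^2\rangle\left(-\sigma^2+Nr\langle g^2\rangle\right).
 \label{tf}
\end{equation}
They offered Eq.~(\ref{tf}) as an approximation and as a lower bound, and read it
as a competition between external and recurrent inputs. Their later mean-field
theory \cite{tf08} found imperfect spike-time precision at every nonzero
coupling. Simulations of spiking networks show a number of positive exponents
proportional to $N$ \cite{numerics}, and a heuristic theory shows that
fluctuating local growth rates raise the largest exponent of globally coupled
systems \cite{takeuchi}. Whole spectra are known exactly for isotropic noise
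\cite{newman}, and there are recent mean-field theories for rate networks with
dense random couplings \cite{rate}. We know of no formula for a prescribed
coupling matrix. Here we prove one for the averaged equation that underlies
Eq.~(\ref{tf}), on networks with many connections per oscillator and no
bottleneck. It shows that the sum of the positive exponents, which we call the
entropy in view of Pesin's formula, does not depend on the inputs to leading
order in $N$.

The proof borrows several ideas. We regularize the problem in the manner of
Girko's Hermitization, which Ref.~\cite{cook} applies to static matrices with a
variance profile. The regularized problem is a Riccati equation, whose
contraction property goes back to Bougerol \cite{bougerol}. We solve it by a
Hamilton--Jacobi interpolation of the kind used for spin glasses \cite{hj},
starting from a known ratio of Bessel functions \cite{bessel}. Finally we remove
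the regularization by routing unstable directions through the network. This last
step is needed because Lyapunov exponents are defined by letting time diverge
before $N$ does.

In Ref.~\cite{tf07}, the phases $\phi_i$ and the infinitesimal phase differences
$\psi_i$ between two trials obey
\begin{align}
 d\phi_i&=\omega_i\,dt+Z(\phi_i)\Big(\sqrt2\,\sigma_i\circ dW_i
   +\sum_j g_{ij}\,dn_j\Big),\label{phase}\\
 d\psi_i&=Z'(\phi_i)\Big(\sqrt2\,\sigma_i\psi_i\circ dW_i
   +\sum_j g_{ij}(\psi_i-\psi_j)\,dn_j\Big),\label{tangent}
\end{align}
where $Z$ is smooth and nonconstant, $g_{ii}=0$, and $n_j$ counts the spikes of
oscillator $j$. As in that paper, the $n_j$ are taken to be independent Poisson
processes of rate $r$. We allow the input strengths $\sigma_i>0$ to differ. We
also assume that the frequencies $\omega_i$ are rationally independent, which an
arbitrarily small detuning achieves. Put
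\[
 a_i=\langle Z'^2\rangle\sigma_i^2,\qquad
 b_{ij}=\langle Z'^2\rangle\,r g_{ij}^2,\qquad
 b_i=\sum_j b_{ij},\qquad s_i=2a_i+b_i ,
\]
and $B=(b_{ij})$. The averaged network is the It\^o equation
\begin{equation}
 d\psi_i=\sqrt{2a_i}\,\psi_i\,dW_i+\sum_j\sqrt{b_{ij}}\,(\psi_i-\psi_j)\,dW_{ij},
 \label{avg}
\end{equation}
with independent Wiener processes. We denote its Lyapunov exponents by
$\lambda_1\ge\dots\ge\lambda_N$.

Equation (\ref{avg}) is the exact weak limit of Eqs.~(\ref{phase}) and
(\ref{tangent}). Precisely, fix $N$ and a strongly connected network, and
multiply all $\sigma_i$ and $g_{ij}$ by $\epsilon$. Then the Lyapunov exponents
of Eq.~(\ref{tangent}), divided by $\epsilon^2$, converge to
$\lambda_1,\dots,\lambda_N$ as $\epsilon\to0$. We show this by the standard
perturbation of a test function \cite{apw}. Let $w$ be the wedge product of $k$
solutions and $\bar\cL$ the generator of Eq.~(\ref{avg}). The noise matrices of
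Eq.~(\ref{avg}) span the diagonal matrices and the $e_ie_j^T$ with $g_{ij}\ne0$,
so they generate the Lie algebra of all matrices. The induced diffusion on the
Grassmannian is thus hypoelliptic and uniquely ergodic. Hence there is a smooth
$\chi$ on the Grassmannian such that $\varphi=\log|w|+\chi$ satisfies
$\bar\cL\varphi=\lambda_1+\dots+\lambda_k$.

The generator of Eqs.~(\ref{phase}) and (\ref{tangent}) is
$\cL^\epsilon=\cL_0+\epsilon\cL_1+\epsilon^2\cL_2+O(\epsilon^3)$, with
$\cL_0=\omega\cdot\nabla_\phi$. Here $\cL_1\varphi=\sum_iZ'(\phi_i)\chi_i$ for
smooth functions $\chi_i$ on the Grassmannian, and this is canceled by
$\cL_0\varphi_1$ with $\varphi_1=-\sum_iZ(\phi_i)\chi_i/\omega_i$. Each term of
$\cL_1\varphi_1$ depends on the phases through a factor $Z(\phi_i)Z'(\phi_l)$,
which has mean zero on the torus. The mean of $\cL_2\varphi$ is $\bar\cL\varphi$,
because $(ZZ')'$ has mean zero and $Z'(\phi_i)Z'(\phi_l)$ has mean
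$\delta_{il}\langle Z'^2\rangle$. Given $\delta>0$, a truncated Fourier series
provides a smooth $\varphi_2$ with
$|\cL_0\varphi_2+\cL_1\varphi_1+\cL_2\varphi-\bar\cL\varphi|\le\delta$. For small
$\epsilon$, the function
$\cL^\epsilon(\varphi+\epsilon\varphi_1+\epsilon^2\varphi_2)$ is then everywhere
within $2\delta\epsilon^2$ of $\epsilon^2(\lambda_1+\dots+\lambda_k)$. By
Dynkin's formula so is the growth rate of $\log|w|$, which proves the claim.

From now on we study Eq.~(\ref{avg}) for large $N$. We assume the following for
some fixed $\gamma\in(0,1)$.
\begin{enumerate}
\item[(A1)] $\gamma\le a_i\le1/\gamma$, and all row and column sums of $B$ are at
 most $1/\gamma$.
\item[(A2)] $b_{ij}\le N^{-\gamma}$.
\item[(A3)] For every set $\cA$ of at most $N/2$ oscillators, both
 $\sum_{i\notin\cA,\,j\in\cA}b_{ij}$ and $\sum_{i\in\cA,\,j\notin\cA}b_{ij}$ are
 at least $\gamma|\cA|$.
\end{enumerate}
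Assumption (A1) is the scaling in which the two terms of Eq.~(\ref{tf}) are
comparable, and (A3) excludes bottlenecks. The matrix $B$ need not be random, and
it may be sparse. We compute
\begin{equation}
 \Lambda(\lambda)=\sum_{k=1}^N(\lambda_k-\lambda)_+ ,
\end{equation}
which determines the spectrum and equals the entropy at $\lambda=0$. The result
is Eq.~(\ref{main}) below. We fix $\lambda$ and let $C,c>0$ denote constants that
depend only on $\gamma$ and $\lambda$. The symbols $\|\cdot\|$ and
$\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms.

We first embed the problem in a family of Riccati equations. For $0\le\tau\le1$,
let $A_\alpha$ run over the matrices $\sqrt{s_i-\tau b_i}\,e_ie_i^T$ and
$\sqrt{\tau b_{ij}}\,e_i(e_i-e_j)^T$, and let
\[
 d\Psi_t=\Big(\sum_\alpha A_\alpha\,dW_\alpha-\lambda\,dt\Big)\Psi_t,\qquad\Psi_0=I .
\]
This flow is diagonal at $\tau=0$, and its exponents at $\tau=1$ are
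$\lambda_k-\lambda$. By (A1), for every matrix $Y$,
\begin{equation}
 \Big\|\sum_\alpha A_\alpha A_\alpha^T\Big\|+\Big\|\sum_\alpha A_\alpha^TA_\alpha\Big\|
 +\Big\|\sum_\alpha A_\alpha^2\Big\|\le C,\qquad
 \sum_\alpha(\tr A_\alpha Y)^2\le C\|Y\|_\HS^2 .
 \label{noise}
\end{equation}
It\^o's formula then gives $\E\|\Psi_t^{\pm1}\|_\HS^2\le Ne^{Ct}$. Let
$\ell_1(M)\ge\dots\ge\ell_N(M)$ be the logarithms of the singular values of $M$.
Jensen's inequality for the concave function $\log^2(e+z)$ gives
\begin{equation}
 \E\sum_k\ell_k(\Psi_t)^2\le CN(1+t)^2 .
 \label{sv}
\end{equation}
For positive vectors $u,v$, let $U,V$ be the corresponding diagonal matrices, and
consider
\begin{equation}
 d\Sigma=\sum_\alpha(A_\alpha\Sigma+\Sigma A_\alpha^T)\,dW_\alpha
 +\Big(\sum_\alpha A_\alpha\Sigma A_\alpha^T-2\lambda\Sigma+U-\Sigma V\Sigma\Big)dt .
 \label{ric}
\end{equation}
The substitution $\Sigma=\Psi\hat\Sigma\Psi^T$ turns this into the ordinary
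equation
\begin{equation}
 \frac{d\hat\Sigma}{dt}=\hat U-\hat\Sigma\hat V\hat\Sigma,\qquad
 \hat U=\Psi^{-1}U\Psi^{-T},\quad\hat V=\Psi^TV\Psi ,
 \label{hat}
\end{equation}
whose positive definite solutions exist for all $t\ge0$. The dual process $\Pi$
solves Eq.~(\ref{ric}) with $A_\alpha^T$ in place of $A_\alpha$ and with $U$ and
$V$ exchanged. The estimates in the next two paragraphs apply equally to $\Pi$.
In them we suppose that $\eta\le u_i,v_i\le m$.

The solutions forget their initial values and have good moments. Measure an
infinitesimal variation $\delta\Sigma$ by $\|\Delta\|_\HS$, where
$\Delta=\Sigma^{-1/2}\delta\Sigma\,\Sigma^{-1/2}$. This Riemannian metric is
invariant under congruences, so Eq.~(\ref{hat}) gives, for every realization of
the noise,
\begin{equation}
 \frac{d}{dt}\|\Delta\|_\HS^2
 =-2\tr\big[(\Sigma^{-1/2}U\Sigma^{-1/2}+\Sigma^{1/2}V\Sigma^{1/2})\Delta^2\big]
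 \le-4\eta\|\Delta\|_\HS^2 .
 \label{contr}
\end{equation}
Next let $X=\sum_\alpha\xi_\alpha A_\alpha$ with independent standard Gaussians
$\xi_\alpha$. By Eq.~(\ref{noise}) and the tail bound for Gaussian matrix series
\cite{tropp}, $\mathbb P(\|X\|>t)\le2Ne^{-ct^2}$, so $\E\|X\|^2\le C\log N$. For
an integer $q\ge2$, the terms containing $A_\alpha$ contribute to the drift of
$\tr\Sigma^q$ the coefficient of $\epsilon^2$ in
$\E_\xi\tr[(I+\epsilon X)\Sigma(I+\epsilon X)^T]^q$. By H\"older's inequality
this is at most $2q^2\,\E\|X\|^2\tr\Sigma^q$. The whole drift is therefore at
most
\[
 q\tr\big[Cq\log N\,\Sigma^q+m\Sigma^{q-1}-\eta\Sigma^{q+1}\big]
 \le\frac{q\eta}{2}\big(NR_q^{q+1}-\tr\Sigma^{q+1}\big),\qquad
 R_q=C\Big(\frac{q\log N}{\eta}+\sqrt{\frac m\eta}\Big).
\]
The same holds for $\Sigma^{-1}$, whose equation has the same form up to an
additional bounded linear drift. Hence a stationary law exists, and it is unique
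by Eq.~(\ref{contr}). All its moments are bounded locally uniformly in
$\theta=(\tau,u,v)$, so by uniqueness it depends continuously on $\theta$. The
choice $q=\lceil\log N\rceil$ gives, in the stationary state,
\begin{equation}
 \big(\E\|\Sigma^{\pm1}\|^n\big)^{1/n}\le R:=C\big(\eta^{-1}\log^2N+\sqrt{m/\eta}\big),
 \qquad1\le n\le\log N .
 \label{mom}
\end{equation}

The stationary law is also concentrated. If $\varphi$ is a bounded smooth
function with Lipschitz constant $1$ in the metric above, then
\begin{equation}
 \operatorname{Var}\varphi(\Sigma)\le CR^2/\eta .
 \label{poinc}
\end{equation}
Indeed, by Eq.~(\ref{contr}) the Malliavin derivative of $\varphi(\Sigma_T)$ with
respect to $W_\alpha$ at time $t$ is
$2\tr(Y\Sigma_t^{-1/2}A_\alpha\Sigma_t^{1/2})$, where $Y$ does not depend on
$\alpha$ and $\|Y\|_\HS\le e^{-2\eta(T-t)}$. By Eq.~(\ref{noise}), the sum of the
squares of these derivatives is at most
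$Ce^{-4\eta(T-t)}\|\Sigma_t\|\,\|\Sigma_t^{-1}\|$. Apply the Gaussian Poincar\'e
inequality conditionally on $\Sigma_0$, and let $T\to\infty$.

The quantity that we interpolate is the stationary mean
\[
 F(\theta)=\tfrac12\E\tr V\Sigma .
\]
We write $F(\eta)$ for its value at $\tau=1$ and $U=V=\eta I$. It is related to
the exponents by
\begin{equation}
 \Lambda(\lambda)\le F(\eta)\le\frac1T\,\E\sum_k\ell_k(\Psi_T)_++\eta Ne^{CT}
 \qquad\text{for all }T>0 .
 \label{sandwich}
\end{equation}
To prove this, define for positive definite $\Sigma$ and $\Pi$
\[
 \cD(\Sigma,\Pi)=\log\det(I+\Sigma\Pi),\qquad
 G=(\Sigma^{-1}+\Pi)^{-1},\qquad H=(\Pi^{-1}+\Sigma)^{-1},\qquad Q=H\Sigma .
\]
The gradient of $\cD$ in $\Sigma$ is $H$, and $\Sigma H\Sigma=\Sigma-G$. The
derivative of $\cD$ in the direction $U-\Sigma V\Sigma$ is therefore
\begin{equation}
 \tr UH+\tr VG-\tr V\Sigma .
 \label{drift}
\end{equation}
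Apply this to $\cD(\hat\Sigma_t,P)$ with $P=\Psi_T^T\Psi_T$ and a stationary
$\Sigma_0$. Since $H\le P$ and $G\le P^{-1}$ in this case, the sum of the first
two terms lies between $0$ and
$\eta\|\Psi_T\Psi_t^{-1}\|_\HS^2+\eta\|\Psi_t\Psi_T^{-1}\|_\HS^2$. Also
$\cD(\hat\Sigma_T,P)=\cD(\Sigma_T,I)$. Integration over $[0,T]$ gives
\[
 0\le2TF(\eta)-\E\big[\cD(\Sigma_0,P)-\cD(\Sigma_0,I)\big]\le2T\eta Ne^{CT}.
\]
Let $\bar P$ be $P$ with its eigenvalues below $1$ raised to $1$. Then
$\cD(\Sigma_0,P)\le\cD(\Sigma_0,\bar P)\le\log\det\bar P+\cD(\Sigma_0,I)$, which
gives the upper bound in Eq.~(\ref{sandwich}). The lower bound follows as
$T\to\infty$ from
$\cD(\Sigma_0,P)\ge2\sum_k\ell_k(\Psi_T)_+-N\log^+\|\Sigma_0^{-1}\|$.

We also need the following shape properties:
\begin{equation}
 F(\eta)\text{ is nondecreasing, convex in }\log\eta,\text{ and concave in }\eta^2 .
 \label{convex}
\end{equation}
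Let $\mathcal K$ be the operator on $L^2([0,T],\mathbb R^N)$ with kernel
$\Psi_t\Psi_{t'}^{-1}\mathbf 1_{t'<t}$. For fixed $\Psi$, the solution with
$\Sigma_0=0$ is the Kalman--Bucy error covariance for a Gaussian signal of
covariance $\eta\mathcal K\mathcal K^*$, observed with gain $\sqrt\eta$ in white
noise. The determinant formula and Duncan's formula \cite{duncan} for the mutual
information of this channel give
\[
 \eta\int_0^T\tr\Sigma_t\,dt=\log\det(I+\eta^2\mathcal K\mathcal K^*).
\]
The right side is a sum of terms $\log(1+\eta^2\mu)$ with $\mu\ge0$, so it has
the three properties. By Eq.~(\ref{contr}) and the ergodic theorem, the left side
divided by $2T$ tends to $F(\eta)$ almost surely. This proves (\ref{convex}), and
the argument applies equally to a single scalar equation.

At $\tau=0$ the stationary $\Sigma$ is diagonal and can be found explicitly. Drop
the index $i$, and put $y=uv$ and $\Sigma=\sqrt{u/v}\,e^z$. Then
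$dz=2\sqrt s\,dW-(s+2\lambda+2\sqrt y\sinh z)\,dt$, whose stationary density is
proportional to $\exp(-\nu z-s^{-1}\sqrt y\cosh z)$ with $\nu=\frac12+\lambda/s$.
Hence, as in Ref.~\cite{bessel},
\begin{equation}
 F(0,u,v)=\sum_if_{s_i}(u_iv_i),\qquad
 f_s(y)=\frac{\sqrt y}{2}\,\frac{K_{\nu-1}(\sqrt y/s)}{K_\nu(\sqrt y/s)},\qquad
 \nu=\frac12+\frac\lambda s ,
 \label{f}
\end{equation}
where $K_\nu$ is the modified Bessel function. By (\ref{convex}), $f_s$ is
nondecreasing, concave, and convex in $\log y$. The asymptotics of $K_\nu$ give
$f_s(0^+)=(-\lambda-s/2)_+$ and $|f_s(y)-\sqrt y/2|\le C$. Being analytic and not
affine, $f_s$ is strictly concave and has a positive derivative. Define
\begin{equation}
 S_s(\beta)=\sup_{y>0}\Big\{f_s(y)-\frac{y}{2\beta}\Big\}
 =\sup_{y>0}\Big\{f_s(\beta y)-\frac y2\Big\},\qquad\beta>0 .
 \label{S}
\end{equation}
This function is jointly continuous. It is $C^1$ in $\beta$ by the strict
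concavity of $f_s$, and the second expression shows that it is nondecreasing and
convex in $\log\beta$. Moreover,
\begin{equation}
 \Big|S_s(\beta)-\frac\beta8\Big|\le C,\qquad
 0\le\beta S_s'(\beta)\le C(1+\beta),\qquad
 \inf_{x>0}\Big\{S_s\Big(\frac ux\Big)+\frac{vx}2\Big\}=f_s(uv).
 \label{Sprop}
\end{equation}
The second bound follows from the first and
$\beta S_s'(\beta)\le S_s(e\beta)-S_s(\beta)$. The last identity is concave
duality, with the infimum attained at $x=2uf_s'(uv)$.

We now show that $F$ nearly solves a Hamilton--Jacobi equation. For
$M=I+\epsilon e_i\zeta^T$, the determinant formula for a perturbation of rank two
gives
\[
 \cD(M\Sigma M^T,\Pi)=\cD(\Sigma,M^T\Pi M)
 =\cD(\Sigma,\Pi)+\log\big[(1+\epsilon\,e_i^TQ\zeta)^2+\epsilon^2H_{ii}\,\zeta^TG\zeta\big].
\]
The coefficient of $\epsilon^2$ is
$\Gamma_i(\zeta)=H_{ii}\,\zeta^TG\zeta-(e_i^TQ\zeta)^2$. Together with
Eq.~(\ref{drift}), this shows that the generator of $\Sigma$ maps $\cD$ to
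\[
 \sum_is_i\Gamma_i(e_i)+\tau\Gamma-2\lambda\tr Q+\tr UH+\tr VG-\tr V\Sigma,
\]
where
\[
 \Gamma=\sum_{i,j}b_{ij}\big[\Gamma_i(e_i-e_j)-\Gamma_i(e_i)\big]
 =\sum_{i,j}b_{ij}\big[H_{ii}G_{jj}-2H_{ii}G_{ij}+2Q_{ii}Q_{ij}-Q_{ij}^2\big].
\]
The generator of $\Pi$ maps $\cD$ to the same expression with $\tr U\Pi$ in place
of $\tr V\Sigma$. Take $\Sigma$ stationary for $\theta'$ and, independently,
$\Pi$ stationary for $\theta$. Both expressions then have mean zero. For
$\theta'=\theta$ we learn that $\E\tr U\Pi=2F(\theta)$, and in general
\[
 2F(\theta')-2F(\theta)=\E\big[\tr(U'-U)H+\tr(V'-V)G+(\tau'-\tau)\Gamma\big].
\]
By the continuity of the stationary laws, $F$ is $C^1$, with
\begin{equation}
 \partial_{u_i}F=\tfrac12\E H_{ii},\qquad
 \partial_{v_j}F=\tfrac12\E G_{jj},\qquad
 \partial_\tau F=\tfrac12\E\Gamma .
 \label{deriv}
\end{equation}

Only the first term of $\Gamma$ matters, and its mean factorizes. By (A1) and
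(A2), every matrix $Y$ satisfies
$\sum b_{ij}|Y_{ij}|\le\|B\|_\HS\|Y\|_\HS\le CN^{1-\gamma/2}\|Y\|$. Since
$G\le\Sigma$ and $H\le\Pi$, Eq.~(\ref{mom}) then controls the last three terms.
For the first term, consider $\sum_jb_{ij}G_{jj}$ for a fixed $i$. We have
$\delta G=G\Sigma^{-1}\delta\Sigma\,\Sigma^{-1}G-G\,\delta\Pi\,G$, together with
$G\Sigma^{-1}G\le\Pi^{-1}$ and $G\Pi G\le\Sigma$. The Lipschitz constants of this
sum in $\Sigma$ and in $\Pi$ are thus at most $CN^{-\gamma/2}\|\Pi^{-1}\|$ and
$CN^{-\gamma/2}\|\Sigma\|$. By Eq.~(\ref{poinc}) and independence, its variance
is at most $CN^{-\gamma}R^4/\eta$. The Cauchy--Schwarz inequality now gives, for
$\eta\le1\le m$,
\begin{equation}
 \big|\partial_\tau F-2(\nabla_uF)^TB\,\nabla_vF\big|
 \le N^{1-\gamma/2}\,(m\eta^{-1}\log N)^C .
 \label{HJ}
\end{equation}

The equation without the error term has an explicit solution, namely
\begin{equation}
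 \Phi(\tau,u,v)=\min_{x>0}\sum_i\Big\{S_{s_i}(\beta_i)+\frac{v_ix_i}2\Big\},\qquad
 \beta_i=\frac{u_i+\tau(Bx)_i}{x_i}.
 \label{Phi}
\end{equation}
Each $\log\beta_i$ is convex in $\log x$, so the sum is strictly convex in
$\log x$. It is coercive by Eq.~(\ref{Sprop}). The minimizer is therefore unique,
and $\Phi$ is $C^1$ with
\[
 \partial_{u_i}\Phi=\frac{S_{s_i}'(\beta_i)}{x_i},\qquad
 \partial_{v_j}\Phi=\frac{x_j}2,\qquad
 \partial_\tau\Phi=2(\nabla_u\Phi)^TB\,\nabla_v\Phi .
\]
By Eqs.~(\ref{f}) and (\ref{Sprop}), $\Phi=F$ at $\tau=0$. Stationarity in $x_i$
gives $v_ix_i/2\le\beta_iS_{s_i}'(\beta_i)\le C(1+\beta_i)$. At the largest
coordinate of $x$ we have $\beta_i\le u_i/x_i+C$, and it follows that
$\max_ix_i\le CR$.

To compare $F$ with $\Phi$, start at $\tau=1$ from $u_i=v_i=\eta$, and follow
towards $\tau=0$ any solution of
\[
 \frac{du}{d\tau}=-2B\,\nabla_v\Phi,\qquad\frac{dv}{d\tau}=-2B^T\nabla_uF .
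\]
As $\tau$ decreases, all coordinates increase, at speeds at most
$C(\eta^{-1}\log^2N+\sqrt{m/\eta})$, where $m$ is their current maximum. The
curve therefore reaches $\tau=0$ with $m\le C\eta^{-1}\log^2N$. Along it, the
derivative of $F-\Phi$ is exactly the difference bounded in Eq.~(\ref{HJ}).
Writing $\Phi(\eta)$ for the value at the starting point, we obtain
\begin{equation}
 |F(\eta)-\Phi(\eta)|\le N^{1-\gamma/2}(\eta^{-1}\log N)^C,\qquad0<\eta\le1 .
 \label{compare}
\end{equation}

It remains to remove $\eta$, and this is where (A3) enters. We begin with $\Phi$.
Let $\Phi(0)=\inf_{x>0}\sum_iS_{s_i}((Bx)_i/x_i)$. We claim that
\begin{equation}
 0\le\Phi(\eta)-\Phi(0)\le CN\exp\big[-c\,(\log\eta^{-1})^{1/4}\big],\qquad0<\eta\le1 .
 \label{modulus}
\end{equation}
The first inequality is clear. For the second, take $x$ whose value is
arbitrarily close to $\Phi(0)$, scale it to have median $1$, and put
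$\beta_i=(Bx)_i/x_i$. Comparison with the constant vector and Eq.~(\ref{Sprop})
give $\sum b_{ij}x_j/x_i\le CN$. Let $w_i=\log^+x_i$ and let $q\ge1$ be an
integer. Integrating (A3) over the level sets of $w^q$ gives
\[
 \gamma\sum_jw_j^q\le\sum_{i,j}b_{ij}(w_j^q-w_i^q)_+
 \le q\sum_{i,j}b_{ij}\,w_j^{q-1}\log^+\frac{x_j}{x_i}.
\]
H\"older's inequality and $(\log^+z)^q\le q!\,z$ then yield
$(N^{-1}\sum_jw_j^q)^{1/q}\le Cq^2$. The other half of (A3) gives the same bound
for $\log^-x$. It also holds for $\log^-\beta$, because $b_i\ge\gamma$ and, by
Jensen's inequality,
$\log\beta_i\ge\log b_i+\sum_j(b_{ij}/b_i)\log x_j-\log x_i$. Consequently, the
fraction of $i$ with $|\log x_i|>t$ or $\log^-\beta_i>t$ is at most
$Ce^{-c\sqrt t}$.

Now take $t=\frac12\log\eta^{-1}$, and let $x'$ be $x$ clipped to the interval
$[\eta^{1/2},\eta^{-1/2}]$. Clipping leaves $x_j/x_i$ unchanged unless $i$ or $j$
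is clipped, and always $x_j'/x_i'\le\max(1,x_j/x_i)$. Hence
$(\eta+(Bx')_i)/x_i'\le\beta_i+\delta_i$, where $0\le\delta_i\le C$ and the
average of the $\delta_i$ is at most $\delta=Ce^{-c\sqrt t}$. By
Eq.~(\ref{Sprop}),
\[
 S_{s_i}(\beta_i+\delta_i)-S_{s_i}(\beta_i)\le C\delta_i+C\log(1+\delta_i/\beta_i).
\]
The indices with $\beta_i\ge\sqrt\delta$ contribute at most $CN\sqrt\delta$ in
total. The others form a fraction at most $C\exp(-ct^{1/4})$, and each
contributes at most $C(1+\log^-\beta_i)$. By the Cauchy--Schwarz inequality their
total is at most $CN\exp(-ct^{1/4})$. Since also $\eta x_i'\le\sqrt\eta$,
Eq.~(\ref{modulus}) follows.

To remove $\eta$ from $F$, we must show that the directions expanded in one time
interval can be expanded again in the next. Let $\tau=1$. We prove that there are
$L\le(\log N)^C$ and $t_0\le1$ such that
\begin{equation}
 \mathbb P\big(\log|\det O'^T\Psi_{t_0}O|<-NL\big)=o(1),
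 \label{trans}
\end{equation}
uniformly over $k$ and over all $N\times k$ matrices $O,O'$ with orthonormal
columns. We first steer $O$ towards $O'$ deterministically, and then transfer the
result to the noise.

Let $\cA$ and $\cA'$ be the sets of rows on which $O$ and $O'$ have their largest
minors in absolute value. By Cramer's rule the entries of $OO_\cA^{-1}$ have
modulus at most $1$, so $\|O_\cA^{-1}\|\le N$, and likewise for $O'$. Draw an
edge $j\to i$ if $b_{ij}\ge N^{-2}$. By (A1) and (A3), there is a constant
$c_0\in(0,1)$ such that every set of $n\le N/2$ vertices has at least $c_0n$
out-neighbors and at least $c_0n$ in-neighbors outside it. A \emph{move} replaces
some elements $j$ of a set by distinct out-neighbors $\pi(j)$ that lie outside
the set.

We can turn $\cA$ into $\cA'$ in $O(\log^3N)$ moves. Let
$d=|\cA\setminus\cA'|\ge1$, and choose disjoint directed paths from
$\cA\setminus\cA'$ to $\cA'\setminus\cA$ one at a time. Suppose that at most
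$c_0d/4$ vertices have been used. The set reachable from $\cA\setminus\cA'$
through unused vertices then grows by a factor $1+c_0/2$ per step until it
exceeds $N/2$. The same holds backwards from $\cA'\setminus\cA$, so there is a
further simple path of length $O(\log N)$. We obtain at least $cd/\log N$ paths.
On each path, slide the last element of $\cA$ to the end, then the preceding
element to the vacated place, and so on. This takes one move per edge, trades the
first vertex of the path for the last, and can be done on all paths in parallel.
After $O(\log^2N)$ such rounds, $d=0$.

Let $\cA=\cA_0,\dots,\cA_n=\cA'$ be the resulting sets, $P_l$ the coordinate
projection on $\cA_l$, and $J_l=\sum_je_{\pi(j)}e_j^T$ the matrix of the $l$th
move. Then $J_l^2=0$, and $P_le^{J_l}P_{l-1}$ maps the basis vectors of
$\cA_{l-1}$ bijectively to those of $\cA_l$. Hence, with
$M_0=P_ne^{J_n}P_{n-1}\cdots e^{J_1}P_0$, all singular values of $O'^TM_0O$ are
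at least $N^{-2}$. Replace each $P_l$ by $\exp[-C(I-P_l)\log^3N]$, with $C$ so
large that the new product $M$ satisfies $\|M-M_0\|\le N^{-2}/2$. For any
$t_0>0$, the matrix $M$ is the propagator over $[0,t_0]$ of a piecewise constant
generator $Y(t)$, with pieces of equal length. This generator is supported on the
diagonal and on the edges, and $\int_0^{t_0}\|Y\|\,dt\le L_0:=C\log^6N$. We
choose $t_0=e^{-24L_0}$.

Write $Y(t)=\sum_\alpha\dot h_\alpha(t)A_\alpha$. Since $a_i\ge\gamma$ and
$b_{ij}\ge N^{-2}$ on edges, the Cameron--Martin norm of $h$ is at most $1/\rho$,
where $\rho=N^{-C}\sqrt{t_0}$. The shift $W\to W+zh$ replaces $\Psi_t$ by
$\Psi_t\Theta_t(z)$, where $\dot\Theta=z\Psi_t^{-1}Y\Psi_t\Theta$ and
$\Theta_0=I$. The function
\[
 D(z)=\det\big(O'^T\Psi_{t_0}\Theta_{t_0}(z)\,O\big)
\]
is entire. By Doob's inequality, $\sup_{t\le t_0}\|\Psi_t-I\|\le t_0^{1/4}$ with
probability $1-O(N\sqrt{t_0})$. On this event, Gronwall's inequality gives
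$\|\Psi_{t_0}\Theta_{t_0}(1)-M\|\le Ct_0^{1/4}L_0e^{2L_0}\le N^{-2}/4$, and
\[
 |D(1)|\ge(4N^2)^{-N},\qquad|D(z)|\le e^{CNL_0}\quad\text{for }|z-1|\le6 .
\]
By Jensen's formula, $D$ has at most $CNL_0$ zeros $z_j$ in $|z-1|\le3$. Dividing
them out and applying Harnack's inequality gives
$\log|D(z)|\ge-CNL_0+\sum_j\log|z-z_j|$ for $|z-1|\le2$. The mean of $\log^-|D|$
over $[-\rho,\rho]$ is therefore at most $CNL_0\log(e/\rho)\le CNL_0^2$. With
$L=L_0^2\log N$, the fraction of this interval on which $\log|D|<-NL$ is
$O(1/\log N)$. For real $|z|\le\rho$, the Cameron--Martin formula and the
Cauchy--Schwarz inequality give
\[
 \mathbb P\big(\log|D(0)|<-NL\big)^2\le e\,\mathbb P\big(\log|D(z)|<-NL\big).
\]
Averaging over $z$ proves Eq.~(\ref{trans}).

We can now complete the calculation. Let $T=L\log N$, and follow a $k$-dimensional
volume through successive blocks of length $t_0+T$. In a given block, let $O$ be
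an orthonormal frame at its start. Let $\Psi_{t_0}$ and $\Psi_T$ denote the
independent propagators of its two parts, and $O'$ the first $k$ right singular
vectors of $\Psi_T$. The logarithm of the volume increases by at least
\[
 \ell_1(\Psi_T)+\dots+\ell_k(\Psi_T)+\log|\det O'^T\Psi_{t_0}O| .
\]
On the exceptional event of Eq.~(\ref{trans}) it still increases by at least
$-\sum_i|\ell_i(\Psi_T)|-\sum_i|\ell_i(\Psi_{t_0})|$. By Eq.~(\ref{sv}), this
event costs $o(NT)$ in expectation. No volume grows at a rate above
$\Lambda(\lambda)$, so maximizing over $k$ gives
\begin{equation}
 \Lambda(\lambda)\ge\frac1T\sum_i\big(\E\,\ell_i(\Psi_T)\big)_+-o(N).
 \label{lower}
\end{equation}
Next take $n=\lceil\log N\rceil$, and write $\Psi_{nT}$ as a product of
independent copies $\Psi^{(1)},\dots,\Psi^{(n)}$ of $\Psi_T$. The partial sums
$\ell_1+\dots+\ell_k$ are subadditive, so by Eq.~(\ref{sv})
\[
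 \E\sum_i\ell_i(\Psi_{nT})_+\le\sum_i\E\Big(\sum_{l=1}^n\ell_i(\Psi^{(l)})\Big)_+
 \le n\sum_i\big(\E\,\ell_i(\Psi_T)\big)_++C\sqrt n\,NT .
\]
We use this in Eq.~(\ref{sandwich}) at time $nT$, with $\eta_1=e^{-2CnT}$. By
Eq.~(\ref{lower}), $F(\eta_1)\le\Lambda(\lambda)+o(N)$, and
$\log\eta_1^{-1}\le(\log N)^C$. Finally let $\eta_0=e^{-\sqrt{\log N}}$. By
Eqs.~(\ref{compare}) and (\ref{modulus}), both $F(\eta_0)$ and $F(e\eta_0)$ lie
within $CN\exp[-c(\log N)^{1/8}]$ of $\Phi(0)$. Convexity in $\log\eta$ gives
\[
 F(\eta_0)-F(\eta_1)\le\log(\eta_0/\eta_1)\,\big[F(e\eta_0)-F(\eta_0)\big]=o(N).
\]
Thus $\Lambda(\lambda)\le F(\eta_0)\le\Lambda(\lambda)+o(N)$, while
$F(\eta_0)=\Phi(0)+o(N)$. We have proved the main formula.

\medskip\noindent\textbf{Theorem.} \emph{Assume (A1)--(A3), and define $S_s$ by
Eqs.~(\ref{f}) and (\ref{S}). For every real $\lambda$, the Lyapunov exponents of
the averaged network (\ref{avg}) satisfy}
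\begin{equation}
 \sum_{k=1}^N(\lambda_k-\lambda)_+
 =\inf_{x>0}\,\sum_{i=1}^NS_{s_i}\Big(\frac{(Bx)_i}{x_i}\Big)+o(N)
 \qquad(N\to\infty),
 \label{main}
\end{equation}
\emph{where the error is uniform over all networks and input strengths with the
same $\gamma$.}\medskip

Two limits provide checks on Eq.~(\ref{main}). For very negative $\lambda$, the
recurrence relation of $K_\nu$ shows that the infimum equals
$\sum_i(-\lambda-s_i/2)$. This agrees with the exact sum rule
$\sum_k\lambda_k=-\frac12\sum_is_i$. If the diagonal noise is formally removed,
$s\to0$, then $f_s(y)\to\frac12(\sqrt{\lambda^2+y}-\lambda)$ and
$S_s(\beta)\to(\beta/2-\lambda)^2/(2\beta)$ for $|\lambda|\le\beta/2$. This is
the uniform spectrum known for isotropic noise \cite{newman}.

The first consequence of the formula concerns the entropy. At $\lambda=0$ we have
$\nu=\frac12$ whatever $s$ is, and $K_{-1/2}=K_{1/2}$. Hence $f_s(y)=\sqrt y/2$
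and $S_s(\beta)=\beta/8$, so that under (A1)--(A3)
\begin{equation}
 \sum_{\lambda_k>0}\lambda_k=\frac{r\langle Z'^2\rangle}{8}\,
 \inf_{x>0}\sum_{i,j}g_{ij}^2\,\frac{x_j}{x_i}+o(N).
 \label{entropy}
\end{equation}
The input strengths have disappeared. No choice of the $\sigma_i$ in a fixed
positive range, uniform or not, changes the entropy per oscillator in the limit.
The infimum is Osborne's matrix balancing problem \cite{osborne}. If every
oscillator sends as much variance as it receives, it is attained at constant $x$
and equals $\sum g_{ij}^2$. In general, applying (A3) to the $\lfloor N/2\rfloor$
largest coordinates of $x$ shows that the entropy is at least
$\gamma N/16-o(N)$. Every sufficiently large averaged network that satisfies our
assumptions is therefore unreliable.

The second consequence is the sharp form of Eq.~(\ref{tf}). In the network of
Ref.~\cite{tf07}, connections are present independently with probability $p$.
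They have weight $g$ if they leave one of $N_E$ excitatory cells, and weight
$-gN_E/N_I$ if they leave one of $N_I$ inhibitory cells. Fix $N_E/N\in(0,1)$ and
the positive numbers
\[
 a=\langle Z'^2\rangle\sigma^2,\qquad b=\langle Z'^2\rangle Nr\langle g^2\rangle,
 \qquad s=2a+b ,
\]
and suppose that $Np\ge N^\delta$ for some fixed $\delta>0$. Put
$\kappa_j=bN_I/N_E$ for excitatory $j$ and $\kappa_j=bN_E/N_I$ for inhibitory
$j$. A bar denotes the average over $j$, so that $\overline\kappa=b$. We show
that, in probability,
\begin{equation}
 \frac{\Lambda(\lambda)}N\to\sup_{y>0}\Big\{\overline{f_s(y\kappa)}-\frac y2\Big\}.
 \label{EI}
\end{equation}

Let $B^0_{ij}=\kappa_j/N$. By the scalar and matrix Bernstein inequalities
\cite{tropp}, the row and column sums of $B$ approach those of $B^0$ uniformly,
and $\|B-B^0\|\to0$. The weight inside any set $\cA$ then also agrees with that
of $B^0$ up to $o(|\cA|)$, and (A1)--(A3) follow. The clipping argument for
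Eq.~(\ref{modulus}) applies to both $B$ and $B^0$. It allows us to restrict the
coordinates of $x$ to a fixed compact interval of $(0,\infty)$, at an arbitrarily
small cost per oscillator. There we may replace $B$ by $B^0$ and $s_i$ by $s$.
What remains is the convex problem of minimizing $\overline{S_s(1/x)}$ subject to
$\overline{\kappa x}\le1$. A Lagrange multiplier $y/2$ and the last identity of
Eq.~(\ref{Sprop}) give Eq.~(\ref{EI}).

For $\lambda>s/2$ we have $f_s(y)\sim y/(4\lambda-2s)$ as $y\to0$. The limit
(\ref{EI}) is thus positive for $s/2<\lambda<(s+b)/2=a+b$, which bounds
$\lambda_1$ from below. Conversely, start Eq.~(\ref{avg}) from a basis vector.
Then $\E\psi_i\psi_j=0$ for $i\ne j$, and
$\frac{d}{dt}\E\psi_i^2=s_i\E\psi_i^2+\sum_jb_{ij}\E\psi_j^2$. Hence
$\lambda_1\le\frac12\max_i(s_i+b_i)$, which tends to $a+b$. We conclude that, in
probability,
\begin{equation}
 \lambda_1\to\langle Z'^2\rangle\left(+\sigma^2+Nr\langle g^2\rangle\right),\qquad
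 \frac1N\sum_{\lambda_k>0}\lambda_k\to
 \frac{\big(\overline{\sqrt\kappa}\big)^2}{8}=\frac{N_EN_I}{2N^2}\,b .
 \label{sharp}
\end{equation}
In this limit the lower bound (\ref{tf}) can be raised by exactly
$2\langle Z'^2\rangle\sigma^2$, and by no more.

The inputs do control the number of unstable directions in this network. At
$\lambda=0$ the supremum (\ref{EI}) is attained only at
$\sqrt y=\overline{\sqrt\kappa}/2$, so it is differentiable in $\lambda$ there.
By convexity in $\lambda$, the fraction of positive exponents converges to minus
this derivative. Using $\partial_\nu\log K_\nu(x)|_{\nu=1/2}=e^{2x}E_1(2x)$
\cite{dlmf}, where $E_1$ is the exponential integral, we find
\begin{equation}
 \frac{\#\{k:\lambda_k>0\}}N\to\frac12\,\overline{z\,e^{z}E_1(z)},\qquad
 z_j=\frac{\overline{\sqrt\kappa}\,\sqrt{\kappa_j}}{2a+b}.
 \label{fraction}
\end{equation}
Stronger inputs thus leave fewer unstable directions, which grow faster on
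average, and the two effects cancel in the entropy. The fraction
(\ref{fraction}) depends only on $Nr\langle g^2\rangle/\sigma^2$ and $N_E/N$. The
independence of $Z$ noted in Ref.~\cite{tf07} survives in this form, but nothing
singular happens at $\lambda_{\rm TF}=0$. At that point, with the ratio
$N_E:N_I=4:1$ used there, about $14\%$ of the exponents are positive.

These results have definite limits. The Poisson hypothesis is taken from
Ref.~\cite{tf07}, and we have not derived it from the spiking dynamics. The weak
limit is taken before $N\to\infty$, and it uses incommensurate frequencies. Our
bound on the error in Eq.~(\ref{main}) decays very slowly, so the theorem says
nothing about the networks of $100$ cells in which a transition was observed
numerically. We do not know whether (A3) is necessary. The right side of
Eq.~(\ref{entropy}) vanishes for a feedforward network, as the entropy does,
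which suggests that the formula may hold more widely.

In conclusion, the Lyapunov spectrum of a large averaged pulse-coupled network
with many connections per oscillator and no bottleneck is given by one convex
minimization over $N$ numbers. External and recurrent inputs compete over the
number of unstable directions, whereas the entropy per oscillator is set by the
recurrent input alone. For the random network of Teramae and Fukai, at any fixed
ratio of the two variances, the external input raises the limiting largest
exponent by the same amount by which it lowers the exponent of a single
oscillator.

\end{document}
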